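\documentclass[11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=black,urlcolor=blue,citecolor=red]{hyperref}

\allowdisplaybreaks[2]

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\R}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Din}{D_{\mathrm{in}}}
\newcommand{\Dout}{D_{\mathrm{out}}}

\title{Truncated Thompson Sampling with Commitment\\ Is $15/8$-Competitive for Mistakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In Bayesian bandits with independent arms, \cite{sv} proved that the expected number of \emph{mistakes} of Thompson sampling is within a factor $2$ of optimal.
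We lower this factor to $1.872<15/8$, for every prior in their model and every given horizon, by making two changes to the algorithm: samples with a low maximum are rejected, and at a random time the learner commits to the arm most likely to be best.
Like Thompson sampling, the new policy consults the prior only through the posterior law of the arms' scores.
No policy of this kind can beat $2$ without knowing the horizon.
For unknown horizons we find the exact tradeoff: for each $\theta\in[0,1)$, rejection alone is $(2-\theta)$-competitive against the optimum for a horizon $1/(1-\theta)$ times as long, and $2-\theta$ is best possible for such policies.
The case $\theta=0$ is the theorem of \cite{sv}.
\end{abstract}

\section{Introduction}

A Bayesian bandit consists of arms with hidden scores, such as mean rewards, drawn from a known prior.
In each round the learner plays one arm and receives feedback about that arm alone.
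A round is a \emph{mistake} if the arm played is not the one with the highest score.
The least possible expected number of mistakes in $T$ rounds is the value of a dynamic program over the joint posterior of all arms, and one would like to approach it with a rule that does no such planning.
\cite{gm} conjectured that Thompson sampling comes within a factor $2$ when the arms are independent.
They proved this for two arms and observed that Thompson sampling admits no smaller constant.
\cite{sv} proved the conjecture for countably many arms with arbitrary feedback sequences.

In this paper we show that posterior sampling can do strictly better, in the same generality.
Our policy redraws its posterior sample until the sampled best score exceeds a prescribed quantile.
This makes it explore faster than Thompson sampling.
To limit the cost when the extra exploration is useless, it eventually commits to one arm, at a time governed by a budget and a random cutoff.
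The resulting competitive ratio is below $15/8$.
The policy never evaluates the law of future feedback, but it does use the horizon, and we prove that one of the two is needed to get below $2$.
Without commitment we obtain a family of horizon-free policies with sharp guarantees, starting from Thompson sampling and its factor $2$.

The proof runs our policy and an arbitrary competitor on the same arms.
In each round we consider the set of arms that the competitor, over its whole run, plays more often than we have so far.
A counting argument bounds the competitor's mistakes from below in terms of these sets.
Each set is the outcome of an adaptive search through independent variables, and the main step is an inequality for such searches.
Its linear part gives the factor $2$.
Its quadratic part, which uses the order of the search, gives a gain when the identity of the best arm is very uncertain.
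Commitment gives a gain in the remaining case.

\paragraph{Related work.}
The closest work is \cite{sv}, whose model we adopt.
We also use three of its ideas: simulating a competitor from stored observations, classifying mistakes by which of two posterior draws has the larger maximum, and exchanging unobserved arms between the draws.
The case $\theta=\delta=0$ of Proposition~\ref{prop:search} below is a variant of \cite[Lemma~1]{sv}.

Posterior sampling originates with \cite{thompson}.
Optimistic versions have been studied for reward and regret: \cite{may} raises each sampled value to at least its posterior mean, and \cite{zhang} tilts the posterior toward models with a large optimal value.
Posterior quantiles of individual arms are used in Bayes-UCB \cite{kcg}.
These analyses do not compare mistakes with the Bayes optimum.
Randomizing an irrevocable decision is the classical way to improve the ratio for ski rental from $2$ to $e/(e-1)$ \cite{kmmo}.
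Our commitment rule and our lower bounds are modeled on that problem.

\section{Model and results}

We first recall the model of \cite{sv} and define the sampling step.
We then state the guarantees for known and unknown horizons, followed by the lower bounds.

\subsection{Independent arms and truncated sampling}

\paragraph{Arms and loss.}
The set of arms $\mathcal I\subseteq\mathbb N$ is nonempty and may be infinite.
Arm $i$ carries a variable $Z_i=(S_i,O_{i,1},O_{i,2},\ldots)$.
The score $S_i$ is real, and $O_{i,k}$, which lies in a standard Borel space, is shown to the learner on the $k$-th play of $i$.
A law for $(Z_i)_{i\in\mathcal I}$ is \emph{admissible} if the $Z_i$ are independent and $\sup_iS_i$ is almost surely attained.
There is no restriction on dependence within an arm.
The best arm $I^\star$ is the least index attaining the supremum.

A policy $\pi$ selects the action $A_t$ measurably from the earlier actions and observations and from independent private randomness.
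Under an admissible prior $\Pi_0$, set
\[
 L_T^\pi=\E^\pi\sum_{t=1}^T\1_{\{A_t\ne I^\star\}},
 \qquad
 L_T^\star=\inf_\pi L_T^\pi .
\]
The infimum is unchanged if it is restricted to deterministic policies.
Let $\Pi_t$ be the conditional law of the scores and unread observations after $t$ rounds.
It is almost surely admissible.
For an admissible $\Pi$, put
\[
 q_i=\Pp_\Pi(I^\star=i),\qquad \eps(\Pi)=1-\max_iq_i .
\]
The \emph{leader} is the least index maximizing $q_i$, so playing it is a mistake with probability $\eps(\Pi)$.

\paragraph{The rank of a sample.}
Let $X\sim\Pi$ have best arm $I_X$.
To handle atoms, attach to each $X_i$ an independent uniform variable $\omega_i\in[0,1]$, and compare the keys $K_i=(S_i,-i,\omega_i)$ lexicographically.
The largest key is $K_{I_X}$, and its law has no atoms.
With $\Phi(k)=\Pp(K_{I_X}\le k)$, the \emph{rank} of $X$ is
\[
 U_X=\Phi(K_{I_X}).
\]
The moment $\E U_X^n$ is the probability that $X$ has the largest key among $n+1$ independent draws, which is $1/(n+1)$.
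Thus $U_X$ is uniform on $[0,1]$.
For continuous score distributions, $U_X$ is just the product of their distribution functions evaluated at the sampled maximum.

\paragraph{Truncated sampling.}
For $\theta\in[0,1)$, a \emph{$\theta$-truncated step} draws independent samples $Y$ from the current posterior until $U_Y>\theta$, and then plays $I_Y$.
It needs $1/(1-\theta)$ draws on average, and only the scores have to be drawn.
For $\theta=0$ it is a step of Thompson sampling.

\subsection{Main theorem}

For a posterior with leader error $\eps$, define
\begin{equation}
 \bar\eps=\min\{\eps,\tfrac12\},\qquad
 \theta=\frac9{20}-\frac{\bar\eps}2,\qquad
 \delta=\frac{2\bar\eps}5,\qquad
 \mu=\frac{1-\delta}{1-\theta}.
 \label{eq:parameters}
\end{equation}
Then $0\le\delta\le\theta$ and $1\le\mu\le m$, where $m=20/11$.
Let $f$ be the distribution function on $[0,1]$ with density
\begin{equation}
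 f'(x)=\frac cm\min\{1,(m-x)^m\},
 \qquad
 c=\frac{m(m+1)}{m^2-(m-1)^{m+1}}=1.8716\ldots
 \label{eq:f}
\end{equation}
This value of $c$ makes the density integrate to one.
The density is nonincreasing, so $f$ is concave.

Given the horizon $T$, the \emph{truncate-and-commit} policy $\mathrm{TC}$ draws a cutoff $\xi$ with distribution function $f$ and starts with budget $\beta_1=T$.
In each round $t$, until it commits, it acts as follows.
\begin{enumerate}
\item Compute $\theta_t$ and $\mu_t$ from $\eps_t=\eps(\Pi_{t-1})$ by \eqref{eq:parameters}, and set $\beta_{t+1}=(\beta_t-\mu_t)_+$.
\item If $\beta_{t+1}>\xi(T-t)$, take a $\theta_t$-truncated step.
\item Otherwise commit: play the leader of $\Pi_{t-1}$ in all rounds $t,\ldots,T$.
\end{enumerate}

\begin{theorem}\label{thm:main}
For every admissible prior on finitely or countably many arms, and every $T\ge1$,
\[
 L_T^{\mathrm{TC}}\le c\,L_T^\star\le\frac{15}8L_T^\star .
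\]
\end{theorem}

\subsection{Unknown horizons}

Let $\mathrm{TS}(\theta)$ be the policy that takes a $\theta$-truncated step in every round, with $\theta$ fixed.

\begin{theorem}\label{thm:anytime}
For every admissible prior, every $\theta\in[0,1)$ and every $T\ge1$,
\[
 L_T^{\mathrm{TS}(\theta)}\le(2-\theta)\,L^\star_{\lceil T/(1-\theta)\rceil}.
\]
\end{theorem}

Taking $\theta=0$ recovers \cite[Theorem~1]{sv}.
Larger $\theta$ is better when the optimal loss grows slowly.
For example, if $L^\star_{2T}/L^\star_T\to1$, then $\limsup_TL_T^{\mathrm{TS}(\theta)}/L_T^\star\le2-\theta$, which can be made arbitrarily close to $1$.
Because $\mathrm{TS}(\theta)$ does not depend on $T$, Theorem~\ref{thm:anytime} can also be averaged over a hidden independent random horizon.
This argument does not apply to Theorem~\ref{thm:main}.

\subsection{Examples giving lower bounds}

Call a rule, to be used for all priors, \emph{score-based} if it picks $A_t$ from the history, private randomness, the laws of the score vector under $\Pi_0,\ldots,\Pi_{t-1}$, and possibly the horizon.
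Call it \emph{horizon-free} if it does not use the horizon.
All the sampling policies above are score-based.

\begin{theorem}\label{thm:lower}
Let $\pi$ be a score-based rule and let $\kappa>0$.
\begin{enumerate}
\item[(a)] Fix $\theta\in[0,1)$. If $\pi$ is horizon-free and $L_T^\pi\le\kappa L^\star_{\lceil T/(1-\theta)\rceil}$ for all admissible priors and all $T$, then $\kappa\ge2-\theta$.
\item[(b)] If $L_T^\pi\le\kappa L_T^\star$ for all admissible priors and all $T$, then $\kappa\ge e/(e-1)$.
\end{enumerate}
\end{theorem}

Within this class, therefore, Theorem~\ref{thm:anytime} is sharp and the use of $T$ in Theorem~\ref{thm:main} is necessary.
For a known horizon the best ratio lies between $1.581$ and $1.872$; we do not determine it.

\begin{proof}
Fix $\eta\in(0,1/2)$ and $d\in\{1,2,\ldots,\infty\}$.
Arm $1$ has score $1$.
Arm $2$ has score $2$ with probability $\eta$ and score $0$ otherwise.
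All observations are blank, except that the $d$-th play of arm $2$ reveals its score.
Either always playing arm $1$ or learning $S_2$ at once shows that $L_H^\star\le\min\{\eta H,d\}$ for every horizon $H$.

In the run of $\pi$ with $d=\infty$, let $n(t)$ count the plays of arm $2$ through round $t$, and let $\tau_k$ be the round of the $k$-th such play.
This run is independent of $S_2$.
Since $\pi$ is score-based, its run with finite $d$ takes the same actions through round $\tau_d$.

For (a), write $p=1-\theta$.
The instance $d=\infty$ gives $\eta T+(1-2\eta)\E n(T)\le\kappa\eta\lceil T/p\rceil$.
The instance with finite $d$ gives
\[
 \eta\,\E[\min\{\tau_d,T\}-d]+(1-\eta)\,d\,\Pp(\tau_d\le T)\le\kappa d .
\]
Letting $T\to\infty$ in the latter, we obtain
\[
 \E n(t)\le\alpha t+O(1),\qquad \E\tau_d\le\gamma d,
 \qquad\text{where}\quad
 \alpha=\frac{\eta(\kappa/p-1)}{1-2\eta},\quad
 \gamma=\frac{\kappa-1+2\eta}{\eta}.
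\]
In particular $\gamma\ge1$.
Every pair $(t,d)$ satisfies $d\le n(t)$ or $t<\tau_d$, so $TD\le\sum_{t\le T}n(t)+\sum_{d\le D}\tau_d$ for all $T$ and $D$.
Taking expectations with $T=\lceil\gamma D\rceil$ and letting $D\to\infty$ yields $\alpha\gamma\ge1$.
As $\eta\to0$ this becomes $(\kappa/p-1)(\kappa-1)\ge1$, that is, $\kappa\ge1+p$.

For (b), take an integer $D\ge3$, and set $\eta=1/D$, $T=D^2$ and $n=n(T)$.
The instance with parameter $d$ gives
\[
 (1-2\eta)\,\E\big[\min\{d,n\}+D\1_{\{d>n\}}\big]\le L_T^\pi\le\kappa\min\{d,D\}.
\]
As in the usual lower bound for ski rental, average over $d$ with $\Pp(d>k)=(1-1/D)^k$.
The bracket averages to $D$ for every value of $n$, and $\min\{d,D\}$ averages to $D(1-(1-1/D)^D)$.
Now let $D\to\infty$.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:anytime}}

We reduce the theorems to two statements about a single posterior.
Proposition~\ref{prop:search} bounds from below the amount that one truncated step can charge to a competitor.
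Proposition~\ref{prop:balance} shows that $c$ times this amount pays for the step and for the chance of committing.

\subsection{Charging and the one-step bounds}

Fix a deterministic competitor $\sigma$ with horizon $H\ge T$.
Let $N_i^\sigma$ be its total number of plays of arm $i$, so that it makes $H-N^\sigma_{I^\star}$ mistakes.
On the same variables $(Z_i)$, consider a \emph{reference run} with actions $A_1,\ldots,A_T$, which plays arm $i$ exactly $N_i(t)$ times through round $t$.
Define the decreasing sets
\[
 \R_t=\{i:N_i^\sigma>N_i(t-1)\}.
\]

\begin{lemma}\label{lem:charge}
Suppose $\lambda_1,\ldots,\lambda_T\ge0$ satisfy $\sum_{s=t}^T\lambda_s\le H-t+1$ for all $t\le T$.
Then on every outcome,
\[
 \sum_{t=1}^T\Big(\1_{\{A_t\ne I^\star,\ A_t\in\R_t,\ I^\star\in\R_t\}}+\lambda_t\1_{\{I^\star\notin\R_t\}}\Big)\le H-N^\sigma_{I^\star}.
\]
\end{lemma}

\begin{proof}
Suppose first that $I^\star\in\R_T$.
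The terms with $\lambda_t$ vanish, and each arm $i\ne I^\star$ is played at most $N_i^\sigma$ times while it belongs to $\R_t$.
Summing over these arms gives the bound.

Otherwise let $t_0$ be the first round with $I^\star\notin\R_{t_0}$.
Before round $t_0$ the reference run has played $I^\star$ at least $N^\sigma_{I^\star}$ times, so those rounds contribute at most $t_0-1-N^\sigma_{I^\star}$.
The other rounds contribute $\sum_{t\ge t_0}\lambda_t\le H-t_0+1$.
\end{proof}

A \emph{search} of $X\sim\Pi$ is a deterministic measurable procedure that opens finitely many arms one at a time.
Opening $i$ reveals all of $X_i$.
The choice of the next arm, and the decision to stop, depend only on what has been revealed.

Conditionally on the first $t-1$ rounds of the reference run, $\R_t$ is the set opened by a search of the unread data, whose law is $\Pi_{t-1}$.
Indeed, simulate $\sigma$, answer its first $N_i(t-1)$ plays of each arm $i$ from the known history, and open $i$ when $\sigma$ first asks for more.

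For an admissible $\Pi$ and any $0\le\delta\le\theta<1$, write $p=1-\theta$ and $\mu=(1-\delta)/p$.
Split $q_i=a_i+b_i$ according to the rank, and form two sums over pairs:
\[
 a_i=\Pp(I_X=i,\ U_X>\theta),\quad
 b_i=\Pp(I_X=i,\ U_X\le\theta),\quad
 P=\sum_{i\ne j}a_ia_j,\quad
 Q=\sum_{i\ne j}a_ib_j .
\]
Finally let
\begin{equation}
 C=\frac{P+Q}{p},\qquad \psi=\frac{P/2+Q-\delta^2/2}{p}.
 \label{eq:C-psi}
\end{equation}
Here $C$ is the mistake probability of a $\theta$-truncated step, so $C\ge\eps(\Pi)$.
When $\theta>0$, both $\hat a=a/p$ and $\hat b=b/\theta$ are probability vectors.
Put $B=1-\langle\hat a,\hat b\rangle$.
Since $1-B\le\|\hat a\|_2$, we have
\begin{equation}
 Q=p\theta B,\qquad P=p^2(1-\|\hat a\|_2^2)\le p^2(2B-B^2).
 \label{eq:B}
\end{equation}

\begin{proposition}\label{prop:search}
Let $\Pi$ be admissible and $0\le\delta\le\theta<1$.
Let $\R$ be the set opened by a search of $X\sim\Pi$, and let $A$ be the arm chosen by an independent $\theta$-truncated step from $\Pi$.
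Then
\[
 \Pp(A\ne I_X,\ A\in\R,\ I_X\in\R)+\mu\,\Pp(I_X\notin\R)\ge\psi .
\]
\end{proposition}

\begin{proposition}\label{prop:balance}
Let $\Pi$ be admissible, let $\eps=\eps(\Pi)$, and choose $\theta,\delta,\mu$ by \eqref{eq:parameters}.
Then for every $x\in[0,1]$,
\[
 f(x)\,C+f'(x)(\mu-x)\,\eps\le c\,\psi .
\]
\end{proposition}

Suppose the reference run takes a truncated step in every round, and that $\theta_t,\delta_t,\lambda_t$ are determined by its first $t-1$ rounds.
A subscript $t$ on $C$, $\psi$ or $\mu$ refers to $\Pi_{t-1}$ and these parameters.
Let $o_t$ and $z_t$ be the conditional probabilities, given those rounds, of the two events in Lemma~\ref{lem:charge}.
If the $\lambda_t$ satisfy the hypothesis of the lemma, then it and Proposition~\ref{prop:search} give
\begin{equation}
 \E\sum_{t=1}^T(o_t+\lambda_tz_t)\le L_H^\sigma,
 \qquad
 o_t+\mu_tz_t\ge\psi_t .
 \label{eq:charges}
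\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main} assuming Propositions~\ref{prop:search} and~\ref{prop:balance}]
Take $H=T$.
The reference run uses the parameters \eqref{eq:parameters} and updates $\beta_t$ as $\mathrm{TC}$ does, but never commits.
Couple $\mathrm{TC}$ to follow it until commitment, with $\xi$ independent of the arms and of the reference run.

Since $\mu_t\ge1$, we have $\beta_t\le T-t+1$ and $\beta_{T+1}=0$.
Hence
\[
 \lambda_t=\beta_t-\beta_{t+1}=\min\{\beta_t,\mu_t\}
\]
satisfies the hypothesis of Lemma~\ref{lem:charge}.
Put $x_t=\beta_t/(T-t+1)\in[0,1]$ for $t\le T$, and $x_{T+1}=0$.
If $\beta_t\le\mu_t$ then $x_{t+1}=0$, and otherwise
\begin{equation}
 (T-t+1)(x_t-x_{t+1})=\mu_t-x_{t+1}\ge0 .
 \label{eq:x-step}
\end{equation}
So $x_t$ is nonincreasing, starting from $x_1=1$.
Almost surely, $\mathrm{TC}$ takes a truncated step in round $t$ exactly when $\xi<x_{t+1}$, and commits in round $t$ exactly when $x_{t+1}\le\xi<x_t$.
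Integrating over $\xi$ gives $L_T^{\mathrm{TC}}=\E\sum_t\ell_t$, where
\[
 \ell_t=f(x_{t+1})\,C_t+\big(f(x_t)-f(x_{t+1})\big)(T-t+1)\,\eps_t .
\]
If $\beta_t>\mu_t$, then concavity of $f$, \eqref{eq:x-step} and Proposition~\ref{prop:balance} give
\[
 \ell_t\le f(x_{t+1})\,C_t+f'(x_{t+1})(\mu_t-x_{t+1})\,\eps_t\le c\,\psi_t .
\]
If $\beta_t\le\mu_t$, then $f(x_t)\le f'(0)x_t$ and Proposition~\ref{prop:balance} at $x=0$ give
\[
 \ell_t\le f'(0)\,\beta_t\,\eps_t\le c\,(\beta_t/\mu_t)\,\psi_t .
\]
In both cases $\ell_t\le c(\lambda_t/\mu_t)\psi_t\le c(o_t+\lambda_tz_t)$, by \eqref{eq:charges} and $\lambda_t\le\mu_t$.
Summing yields $L_T^{\mathrm{TC}}\le cL_T^\sigma$, and we take the infimum over $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anytime} assuming Proposition~\ref{prop:search}]
Use $\mathrm{TS}(\theta)$ as the reference run, with $\delta_t=0$, $\lambda_t=\mu_t=1/p$ and $H=\lceil T/p\rceil$.
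The hypothesis of Lemma~\ref{lem:charge} holds because $(T-t+1)/p\le H-(t-1)$.
We have $\theta P\le2pQ$, by \eqref{eq:B} if $\theta>0$ and trivially if $\theta=0$.
This rearranges to $C\le(1+p)\psi$.
Thus \eqref{eq:charges} gives $L_T^{\mathrm{TS}(\theta)}=\E\sum_tC_t\le(2-\theta)L_H^\sigma$ for every $\sigma$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:search}}

Let $X,Y\sim\Pi$ be independent.
We realize $A$ as $I_Y$ conditioned on $U_Y>\theta$.
Write $i\prec j$ if the search of $X$ opens both arms and opens $i$ earlier.

For each $i$, let $\mathcal T_i$ be the transcript of the search up to the moment when it selects $i$, before $X_i$ is revealed.
If $i$ is never selected, $\mathcal T_i$ is the whole transcript.
Let $\R_i$ be the set of arms revealed in $\mathcal T_i$.
Then $\mathcal T_i$ is a function of $X_{-i}=(X_j)_{j\ne i}$, and it determines both $\R_i$ and whether $i\in\R$.
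Given $\mathcal T_i$, the arms outside $\R_i$ remain independent with their original laws.

\paragraph{Resampling one arm.}
The variables $V_i=\Phi(K_i)$ are independent, and their maximum is $U_X$.
Their distribution functions therefore satisfy
\begin{equation}
 \prod_iF_i(u)=u,\qquad 0\le u\le1 .
 \label{eq:product}
\end{equation}
An atom of $V_i$ at some $u>0$ would give $U_X$ an atom there.
So each $F_i$ is continuous on $(0,1]$, and $I_X$ is almost surely the only maximizer of $V_i$.
Define $g_i$ by $\Pp(I_X=i,\,U_X\in du)=g_i(u)\,du$.
This measure equals $\prod_{j\ne i}F_j(u)\,dF_i(u)$ on $(0,1]$, so there
\begin{equation}
 \frac{dF_i(u)}{F_i(u)}=g_i(u)\frac{du}u,
 \qquad\text{and}\qquad
 \sum_ig_i=1\ \text{ almost everywhere}.
 \label{eq:hazard}
\end{equation}
Condition on $V_i=u$, and then multiply and divide by $F_i(u)=\Pp(V_i\le u)$.
For every nonnegative measurable $G$ this gives
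\begin{equation}
 \E\big[G(U_X,X_{-i});\,I_X=i\big]
 =\int_0^1\E\big[G(u,X_{-i});\,U_X\le u\big]\,g_i(u)\frac{du}{u}.
 \label{eq:resample}
\end{equation}

\paragraph{The linear estimate.}
Let $W=\max\{U_X,\theta\}$ and $\mathcal E=\{U_Y>W\}$.
By symmetry between $X$ and $Y$ on the event that both ranks exceed $\theta$,
\[
 \Pp(\mathcal E,\ I_X\ne I_Y)=P/2+Q .
\]
Write $z=\Pp(I_X\notin\R)=z_-+z_+$, where $z_-$ is the part with $U_X\le\theta$.
Since $U_Y$ is uniform,
\[
 \Pp(\mathcal E,\ I_X\notin\R)=\E[1-W;\,I_X\notin\R].
\]
Applying \eqref{eq:resample} with $G=u\1_{\{u>\theta,\ i\notin\R\}}$ gives
\[
 \Pp(\mathcal E,\ I_Y\notin\R)
 =\sum_i\int_\theta^1\Pp(i\notin\R,\ U_X\le u)\,g_i(u)\,du
 =\E[U_X;\ U_X>\theta,\ I_X\notin\R].
\]
The last two probabilities add up to $z-\theta z_-$.
Now set
\[
 \Dout=\Pp(\mathcal E,\ I_X\notin\R,\ I_Y\notin\R),
 \qquad
 \Din=\Pp(\theta<U_Y<U_X,\ I_Y\prec I_X).
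\]
The event defining $\Din$ is disjoint from $\mathcal E$, and on it $I_X$ and $I_Y$ are distinct members of $\R$.
Inclusion--exclusion on $\mathcal E$ therefore gives
\begin{equation}
 p\,\Pp(A\ne I_X,\ A\in\R,\ I_X\in\R)
 \ge P/2+Q-z+\theta z_-+\Dout+\Din .
 \label{eq:linear}
\end{equation}
This proves the proposition when $\delta=0$.

\paragraph{Using the order of the search.}
For $\delta>0$ we need the next lemma.
Together with $\theta z_-\ge\delta z_-$, it bounds the right side of \eqref{eq:linear} from below by $P/2+Q-\delta^2/2-(1-\delta)z$.
Dividing by $p$ then proves Proposition~\ref{prop:search}.

\begin{lemma}\label{lem:quadratic}
If $0<\delta\le\theta$, then $\Dout+\Din\ge\delta z_+-\delta^2/2$.
\end{lemma}

\begin{proof}
Define
\[
 \zeta(u)=\sum_{j\notin\R}\int_u^1g_j(v)\,dv,
 \qquad
 \varphi(s)=\int_0^s(\delta-r)_+\,dr .
\]
The function $\varphi$ is nondecreasing and $\delta$-Lipschitz, with $0\le\varphi\le\delta^2/2$.
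Since $\Dout=\E[\zeta(W);\,I_X\notin\R]$, we have
\[
 \delta z_+-\Dout\le\E\big[\varphi'(\zeta(U_X));\ U_X>\theta,\ I_X\notin\R\big].
\]
The quantity $\1_{\{i\notin\R\}}\varphi'(\zeta(u))$ is determined by $u$ and $\mathcal T_i$, so \eqref{eq:resample} applies to it.
Sum over $i$, use $\sum_{i\notin\R}g_i=-\zeta'$, and integrate by parts to obtain
\[
 \delta z_+-\Dout
 \le\E\int_W^1-\frac{d}{du}\varphi(\zeta(u))\,\frac{du}u
 =\E\bigg[\frac{\varphi(\zeta(W))}{W}-\int_W^1\varphi(\zeta(u))\frac{du}{u^2}\bigg].
\]
The event $U_X\le\theta$ has probability $\theta$, so it contributes at most $\delta^2/2$ to the first term.
Thus
\begin{equation}
 \delta z_+-\Dout\le\frac{\delta^2}2
 +\E\bigg[\frac{\varphi(\zeta(U_X))}{U_X};\ U_X>\theta\bigg]
 -\int_\theta^1\E\big[\varphi(\zeta(u));\,U_X\le u\big]\frac{du}{u^2}.
 \label{eq:by-parts}
\end{equation}

If $\R$ were a fixed set, the last two terms would cancel.
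We show that in general their difference is at most $\Din$.
Let
\[
 \zeta_i(u)=\zeta(u)+\sum_{j:\,i\prec j}\int_u^1g_j(v)\,dv .
\]
This is the sum of $\int_u^1g_j$ over $j\notin\R_i\cup\{i\}$ if $i\in\R$, and over $j\notin\R_i$ if $i\notin\R$.
It is therefore determined by $\mathcal T_i$.
Using $\zeta\le\zeta_i$ and \eqref{eq:resample},
\[
 \E\bigg[\frac{\varphi(\zeta(U_X))}{U_X};\ U_X>\theta\bigg]
 \le\sum_i\int_\theta^1\E\big[\varphi(\zeta_i(u));\,U_X\le u\big]\,g_i(u)\frac{du}{u^2}.
\]
Substitute this into \eqref{eq:by-parts}.
Since $\sum_ig_i=1$ and $\varphi$ is $\delta$-Lipschitz,
\begin{equation}
 \delta z_+-\Dout\le\frac{\delta^2}2+\delta\,\Gamma,
 \qquad
 \Gamma=\sum_{i\ne j}\iint_{\theta<u<v<1}\Pp(i\prec j,\ U_X\le u)\,\frac{g_i(u)g_j(v)}{u^2}\,du\,dv .
 \label{eq:Gamma}
\end{equation}
As $\delta\le\theta$, it remains to prove $\theta\,\Gamma\le\Din$.

Fix $j$ and condition on $\mathcal T_j$.
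Suppressing the dependence on $j$, write
\[
 F=\prod_{i\in\R_j}F_i,\qquad g=\sum_{i\in\R_j}g_i,\qquad y=\max_{i\in\R_j}V_i,
\]
with $y=0$ if $\R_j$ is empty.
By \eqref{eq:product}, $\Pp(U_X\le u\mid\mathcal T_j)=\1_{\{y\le u\}}\,u/F(u)$.
Also $i\prec j$ holds exactly when $j\in\R$ and $i\in\R_j$.
Bounding $\1_{\{y\le u\}}$ by $\1_{\{y\le v\}}$ in \eqref{eq:Gamma} gives
\begin{equation}
 \Gamma\le\sum_j\int_\theta^1\E\bigg[\1_{\{j\in\R,\ y\le v\}}\int_\theta^v\frac{g(u)}{uF(u)}\,du\bigg]g_j(v)\,dv .
 \label{eq:Gamma-upper}
\end{equation}
On the other hand, $\Din=\sum_j\E\big[\1_{\{j\in\R,\ U_X>\theta\}}\int_\theta^{U_X}g(u)\,du;\ I_X=j\big]$.
By \eqref{eq:resample} and the same conditioning,
\begin{equation}
 \Din=\sum_j\int_\theta^1\E\bigg[\1_{\{j\in\R,\ y\le v\}}\frac1{F(v)}\int_\theta^vg(u)\,du\bigg]g_j(v)\,dv .
 \label{eq:Din}
\end{equation}
Now $g(u)\,du=(u/F(u))\,dF(u)$ by \eqref{eq:hazard}, and $u/F(u)=\prod_{i\notin\R_j}F_i(u)$ is nondecreasing.
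Hence
\[
 \frac1{F(v)}\int_\theta^vg(u)\,du
 \ge\frac{\theta}{F(\theta)}\cdot\frac{F(v)-F(\theta)}{F(v)}
 =\theta\int_\theta^v\frac{dF(u)}{F(u)^2}
 =\theta\int_\theta^v\frac{g(u)}{uF(u)}\,du .
\]
Comparing \eqref{eq:Gamma-upper} with \eqref{eq:Din} gives $\theta\,\Gamma\le\Din$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:balance}}

\paragraph{Reduction to two values of $x$.}
Let $h(x)=f(x)C+f'(x)(\mu-x)\eps$.
On $[0,9/11]$ the density $f'$ is constant, so $h'=(C-\eps)f'\ge0$.
On $[9/11,1]$ we have $f''=-mf'/(m-x)$, and therefore
\[
 h'(x)=f'(x)\Big(C-\eps-m\eps\,\frac{\mu-x}{m-x}\Big).
\]
The factor in parentheses is nondecreasing in $x$ because $\mu\le m$.
So $h$ attains its maximum on $[0,1]$ at $9/11$ or at $1$.
From \eqref{eq:f},
\[
 f(9/11)=\frac{9c}{20},\qquad f'(9/11)=\frac{11c}{20},\qquad f(1)=1,\qquad f'(1)=\frac{20c-31}9 .
\]
Substituting \eqref{eq:C-psi}, the inequalities $h(9/11)\le c\psi$ and $h(1)\le c\psi$ become $\Delta_1\ge0$ and $\Delta_2\ge0$, where
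\begin{align*}
 \Delta_1&=P+11Q-10\delta^2-\big(11(1-\delta)-9p\big)\eps,\\
 \Delta_2&=(c-1)Q-\Big(1-\frac c2\Big)P-\frac{c\delta^2}2-\frac{20c-31}9(\theta-\delta)\eps .
\end{align*}
From here on we use only that $1.87<c<1.875$.
If $\eps=0$, then $P=Q=\delta=0$ and both quantities vanish.

\paragraph{The case $\eps\ge1/2$.}
Here $\theta=\delta=1/5$ and $p=4/5$.
For each arm,
\[
 q_i(\theta\hat a_i+p\hat b_i)
 =(p\hat a_i+\theta\hat b_i)(\theta\hat a_i+p\hat b_i)
 =\hat a_i\hat b_i+p\theta(\hat a_i-\hat b_i)^2 .
\]
Summing over $i$ shows that $\langle\hat a,\hat b\rangle\le\max_iq_i$, that is, $B\ge\eps$.
Thus $Q\ge0.16\,\eps$ by \eqref{eq:B}, while $P+Q=pC\ge0.8\,\eps$.
It follows that
\[
 \Delta_1=(P+Q)+10Q-0.4-1.6\,\eps\ge0.8\,\eps-0.4\ge0 .
\]
Using \eqref{eq:B} again, together with $B\ge1/2$,
\[
 \Delta_2\ge0.87\cdot0.16\,B-0.065\cdot0.64\,(2B-B^2)-0.0375
 =0.056\,B+0.0416\,B^2-0.0375>0 .
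\]

\paragraph{The case $0<\eps<1/2$.}
Let $k$ be the leader.
The nonnegative numbers $s=p-a_k$ and $r=\theta-b_k$ add up to $\eps$, so $r=\rho\eps$ and $s=(1-\rho)\eps$ for some $\rho\in[0,1]$.
Since $P=p^2-\sum_ia_i^2$ and $0\le\sum_{i\ne k}a_i^2\le s^2$,
\[
 2s(p-s)\le P\le s(2p-s).
\]
Keeping only the pairs that involve $k$ gives
\[
 Q\ge a_kr+b_ks=\eps Q_0,
 \qquad
 Q_0=\theta(1-\rho)+p\rho-2\rho(1-\rho)\eps .
\]
As $\delta^2=0.16\,\eps^2$, we obtain $\Delta_1\ge\eps J_1$ and $\Delta_2\ge\eps J_2$, where
\begin{align*}
 J_1&=2(1-\rho)\big(p-(1-\rho)\eps\big)+11Q_0-1.6\,\eps-11(1-\delta)+9p,\\
 J_2&=(c-1)Q_0-\Big(1-\frac c2\Big)(1-\rho)\big(2p-(1-\rho)\eps\big)-0.08\,c\,\eps-\frac{20c-31}9(\theta-\delta).
\end{align*}
By \eqref{eq:parameters}, for fixed $\rho$ both expressions are affine functions of $\eps\in[0,1/2]$.
It is enough to check the two endpoints.

At $\eps=0$ we have $(\theta,p,\delta)=(0.45,\,0.55,\,0)$, which gives
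\[
 J_1=0,\qquad J_2=(1-0.45\,c)\rho\ge0 .
\]
At $\eps=1/2$ we have $(\theta,p,\delta)=(0.2,\,0.8,\,0.2)$.
With $w=\rho-0.2$ we find $Q_0=0.16+w^2$, then $J_1=10w^2\ge0$, and
\[
 J_2=(0.6\,c-1.12)+(0.8-0.4\,c)w+(0.75\,c-0.5)w^2
 \ge0.002-0.052\,|w|+0.9\,w^2 .
\]
The last expression is positive because $0.052^2<4\cdot0.002\cdot0.9$.
This proves Proposition~\ref{prop:balance}, and with it Theorem~\ref{thm:main}.\qed

\end{document}
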